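# How Fast Do Many Heuristics Search Together?

Claude

*Autonomous unpublished manuscript*

## –Hitting-time Analysis of Component-wise Independence Metropolis Samplers

### Abstract

A Markov chain search usually divides the state into components and updates each with its own heuristic. Maciuca and Zhu computed the expected first hitting-time of one independence Metropolis sampler, and asked what happens when several act in different dimensions. We answer this for random-scan samplers on a finite product of $M$ spaces, with a positive target $p$ and fixed positive proposals. Let $\Delta$ be the interaction strength of $p$. For a search that starts with empty components, we obtain an exact formula when $\Delta=0$. For every $\Delta$, we show that the expected time to hit $x$ lies between $\Lambda$ and $e^{\Delta}\Lambda\,p(x)^{-e^{3\Delta}}$, where $\Lambda$ is a coupon-collector time built from one acceptance rate per component. At $M=1$ the formula and the upper bound both equal the value found by Maciuca and Zhu. The exponent of $1/p(x)$ must grow exponentially with $\Delta$. For $\Delta\le 2/5$ we prove an upper bound with exponent one, which is optimal in the worst case up to a constant, and an asymptotic formula when many components can move away from $x$. No bound involves the sizes of the component spaces or the worst ratio of proposal to target.

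**Keywords** Markov Chain Monte Carlo, First Hitting Time, Independence Metropolis Sampler, Markov Random Field, Coupling.

## 1 Introduction

Consider the search for a configuration $x$ of high posterior probability $p(x)$, guided by a heuristic proposal $q$. For the independence Metropolis sampler (IMS), Maciuca and Zhu [13] proved that the expected first hitting-time is exactly $1/[p(x)(1-\lambda_x)]$, where $\lambda_x$ is the eigenvalue attached to $x$. They bounded it in terms of $p(x)$, $q(x)$ and the overlap of $p$ and $q$. Thus a state that the heuristic has badly neglected can ruin the convergence rate without ruining the search.

An image, however, has many components, and a heuristic normally knows about only one of them. Practical kernels are therefore mixtures of samplers acting in different dimensions. The first open problem in [13] asks for the hitting-time of such a mixture. Two things make it hard.

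1. When components interact, the order of the values of one component by informedness changes as the others move. The explicit eigenvectors used for a single IMS are lost.
2. A component can remain in a neglected value for an arbitrarily long time, and it influences its neighbors all the while. No useful spectral gap is available.

In this paper we extend the theorem of [13] to such mixtures, on finite product spaces with positive target and proposals. Its main message survives: at any bounded interaction strength, the hitting-time is controlled by $p(x)$ and one acceptance rate per component. The dependence on $1/p(x)$ is linear for weak interaction and polynomial in general, and we show that it cannot always be linear.

Section 2 gives an overview of the results, and Section 3 reviews earlier work. Section 4 contains the theorems and proofs. Section 5 lists what remains open.

## 2 Overview of our results

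Let $\Omega=\Omega_1\times\cdots\times\Omega_M$, where each $\Omega_j$ is finite with at least two values. Let $p>0$ be a probability on $\Omega$ and $q_j>0$ a probability on $\Omega_j$. Write $y^{j,b}$ for $y$ with its $j$-th component replaced by $b$.

At each step the chain selects $j$ with probability $w_j>0$, draws $b\sim q_j$, and moves from $y$ to $y^{j,b}$ with probability
$$\alpha_j(y,b)=\min\Big\{1,\frac{q_j(y_j)\,p(y^{j,b})}{q_j(b)\,p(y)}\Big\}.$$
Its kernel $\mathbf K=\sum_jw_j\mathbf K_j$ leaves $p$ invariant. Let $\tau(x)=\min\{n\ge0:X_n=x\}$.

**Definition 1** *In the* blank start, *all components are initially empty, and the first proposal for each is accepted. Until then, the other components read an empty component $j$ as an arbitrary fixed default value. In the* sampled start, *$X_0\sim q_1\otimes\cdots\otimes q_M$. The two expectations are written $E_\emptyset$ and $E_q$.*

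For $M=1$, the blank start makes the draw from $q$ the first step. This is how steps are counted in [13, eq. (19)].

**Definition 2** *The* interaction strength *of $p$ is $\Delta=\max_j\sum_{\ell\ne j}\Delta_{j\ell}$, where*
$$\Delta_{j\ell}=\max_{y,a,b}\ \log\frac{p(y)\,p\big((y^{j,a})^{\ell,b}\big)}{p(y^{j,a})\,p(y^{\ell,b})}=\Delta_{\ell j}.$$

We have $\Delta=0$ exactly when $p$ is a product. For a Markov random field $p\propto\exp\{\sum_j f_j(y_j)+\sum_{j<\ell}g_{j\ell}(y_j,y_\ell)\}$, we have $\Delta_{j\ell}\le4\max|g_{j\ell}|$. The data terms $f_j$ do not enter and may be arbitrarily strong.

**Definition 3** *Fix the sought state $x$. Let $p_j(a)=p(a\mid x_{-j})$ be the conditional law of component $j$ when the others agree with $x$. Put*
$$\omega_j(a)=\frac{q_j(a)}{p_j(a)},\qquad r_j(a)=\sum_b\min\{q_j(b),\,\omega_j(a)p_j(b)\}.$$
*The* local acceptance rate *is $r_j=r_j(x_j)$.*

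This is the probability that a proposal for component $j$ is accepted at $x$, counting a proposal of $x_j$ itself. For $M=1$ it equals $1-\lambda_x$. Directly from the definition, $r_j\ge q_j(x_j)$ and
$$\min\{1,\omega_j(x_j)\}\,\big(1-\|p_j-q_j\|_{TV}\big)\le r_j\le\min\{1,\omega_j(x_j)\}.\tag{1}$$
Our bounds use the quantities
$$\rho=\min_jw_jr_j,\qquad \Lambda=\int_0^\infty\Big[1-\prod_j(1-e^{-w_jr_jt})\Big]dt,\qquad A=\frac{\log(eM)}{\rho}.$$
Here $\Lambda$ is the expected maximum of independent exponential times with rates $w_jr_j$. So $1/\rho\le\Lambda\le H_M/\rho\le A$, where $H_M=1+\frac12+\cdots+\frac1M$.

For independent components, Theorem 3 gives an exact formula and the bounds
$$\frac1{p(x)\sum_jw_jr_j}\le E_\emptyset[\tau(x)]\le\frac{\Lambda}{p(x)}.\tag{2}$$
For $M=1$ both sides equal $1/[p(x)(1-\lambda_x)]$, and (1) then yields the two bounds of [13].

For every positive target, Theorem 4 gives
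$$\Lambda\le E_\emptyset[\tau(x)]\le\frac{e^{\Delta}\Lambda}{p(x)^{\,e^{3\Delta}}}.\tag{3}$$
When $\Delta$ and $1/p(x)$ are bounded, this determines the hitting-time up to a constant factor. For $\Delta\ge22$, Proposition 1 shows that the exponent cannot be lowered below $e^{\Delta/4}/128$.

For $\Delta\le2/5$ and either start, Theorem 5 gives, with an absolute constant $C$,
$$E[\tau(x)]\le\frac{C\log(eM)}{\rho\,p(x)}.\tag{4}$$
Suppose in addition that $w_j=1/M$, and that all the $r_j$ and $1-\mathbf K(x,x)$ are bounded below by a positive constant. Then Theorem 6 identifies the leading constant:
$$E[\tau(x)]=\frac{1+O(1/M)}{p(x)\,(1-\mathbf K(x,x))}.\tag{5}$$

As an illustration, let $w_j=1/M$ and $p(x)\ge1/2$. Suppose each heuristic is right half the time, so that $q_j(x_j)=1/2$. A single IMS with proposal $q_1\otimes\cdots\otimes q_M$ needs at least $2^M$ steps on average to hit $x$, as does direct sampling from that proposal. For the mixture, $MH_M\le\Lambda\le2MH_M$. By (3) it needs $\Theta(M\log M)$ steps for any fixed $\Delta$, however poorly the heuristics treat the other values. This also bears on the question in [13, §4.1] of why rejection is useful: it lets the chain keep the components it has already found.

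## 3 Previous results

### 3.1 A single sampler

Let $M=1$, and label the states so that $\omega=q/p$ is nondecreasing. Liu [12] found the eigenvalues $\lambda_k=1-r(k)$. The theorem that we extend is the following.

**Theorem 1** (Maciuca and Zhu [13]). *For $M=1$, $E_\emptyset[\tau(x)]=1/[p(x)(1-\lambda_x)]$, and*
$$\frac1{\min\{p(x),q(x)\}}\le E_\emptyset[\tau(x)]\le\frac1{\min\{p(x),q(x)\}\,(1-\|p-q\|_{TV})}.$$

Their later paper [14] also discusses the variance and distribution of $\tau(x)$, and some samplers with state-dependent proposals. To make our product formula explicit we use one result from this literature, recalled in [13, eq. (21)].

**Theorem 2** (Smith and Tierney [16]). *For $M=1$, put $\beta(k)=\sum_{b\ge k}p(b)$. For $n\ge0$,*
$$\mathbf K^n(i,i)=p(i)+p(i)\sum_{k<i}\frac{p(k)\lambda_k^n}{\beta(k)\beta(k+1)}+\Big(1-\frac{p(i)}{\beta(i)}\Big)\lambda_i^n.$$

### 3.2 Component-wise samplers

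Work on mixtures has concentrated on convergence. Johnson, Jones and Neath [10] prove uniform ergodicity under a cross-ratio condition on $p$ and a uniform lower bound on $\prod_jq_j/p$. Qin, Ju and Wang [15] compare the spectral gap with that of the Gibbs sampler, and Ascolani, Roberts and Zanella [3] compare conductances. For independence proposals, these comparisons lose the worst ratio of proposal to conditional target.

Weak Poincaré inequalities allow this ratio to vanish, with convergence rates governed by its tail. See [2] for one IMS and [7] for deterministic scans of two components. We know of no earlier hitting-time bound for interacting mixtures that depends on the heuristics only through the rates $r_j$.

Several of our tools are established ones. Coupling independence samplers by common proposals appears in [12, 6], and their monotonicity in $\omega$ is used in [5]. Bounding chains are developed in [8, 9]. Weighted counts of disagreements are standard in Dobrushin's method and in path coupling [4]. Our contribution is a choice of bounding chains and weights for which the least-informed values drop out.

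## 4 The first-hitting-time analysis

Fix $x$ and put $\theta=e^{-\Delta}$. Label $\Omega_j=\{1,\dots,N_j\}$ so that $\omega_j$ is nondecreasing. Give the empty value the label $N_j+1$, with $\omega_j(N_j+1)=\infty$. Write
$$\hat\alpha_j(a,b)=\min\Big\{1,\frac{\omega_j(a)}{\omega_j(b)}\Big\},\qquad Q_j(a)=\sum_{b<a}q_j(b),\qquad\beta_j(a)=\sum_{b\ge a}p_j(b).$$
For $a\le N_j$,
$$r_j(a)=\sum_bq_j(b)\hat\alpha_j(a,b)=Q_j(a)+\omega_j(a)\beta_j(a).$$
By Definition 3, $r_j(a)$ is nondecreasing in $a$, and $r_j(a)/\omega_j(a)$ is nonincreasing.

We run the chain at the times of a Poisson process of rate one. This leaves expected hitting-times unchanged. Each component $j$ then receives an independent Poisson stream of rate $w_j$, whose points carry *marks* $(b,U)$ with $b\sim q_j$ and $U$ uniform on $[0,1]$. The proposal is accepted if $U\le\alpha_j(y,b)$. All the processes coupled below use the same marks.

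**Lemma 1** *Let $y,y'$ be states, possibly with empty components.*

*(a) If $y_j=y_j'$, then $\alpha_j(y,b)\le e^{\delta_j}\alpha_j(y',b)$, where $\delta_j=\sum_{\ell:\,y_\ell\ne y'_\ell}\Delta_{j\ell}$.*

*(b) If $y_j=a$, then*
$$\min\Big\{1,\frac{\theta\,\omega_j(a)}{\omega_j(b)}\Big\}\le\alpha_j(y,b)\le\min\Big\{1,\frac{\omega_j(a)}{\theta\,\omega_j(b)}\Big\}.$$
*In particular, $\theta\hat\alpha_j(a,b)\le\alpha_j(y,b)\le\hat\alpha_j(a,b)/\theta$.*

*(c) $\prod_jp_j(x_j)\ge p(x)^{1/\theta}$.*

[Proof] Changing component $\ell$ changes $\log[p(y^{j,b})/p(y^{j,a})]$ by at most $\Delta_{j\ell}$. This gives (a), and it gives (b) by comparison with the context $x_{-j}$. For every context $y_{-j}$, it also gives
$$\frac1{p(x_j\mid y_{-j})}\ge1+\theta\Big(\frac1{p_j(x_j)}-1\Big)\ge p_j(x_j)^{-\theta},$$
where the last step uses concavity of $u^\theta$. Averaging over contexts yields $p(x_j\mid x_1,\dots,x_{j-1})\le p_j(x_j)^\theta$. Multiplying over $j$ proves (c). □

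The next identity is classical [1, Chapter 2].

**Lemma 2** *Consider a finite continuous-time chain with stationary law $\pi$, in which $x$ is accessible from every state. Let $X$ start at $x$, and let $Y$ start from any law. If they are coupled so that they agree from time $T$ onward, then the hitting-time of $x$ by $Y$ satisfies*
$$\pi(x)E[\tau(x)]=\int_0^\infty\big[P(X_t=x)-P(Y_t=x)\big]dt\le\int_0^\infty P(X_t=x,\,T>t)\,dt\le E[T].$$

[Proof] Let $u(y)=\int_0^\infty[P_y(X_t=x)-\pi(x)]\,dt$. The generator maps $u$ to $\pi(x)-\mathbf 1_{\{x\}}$. Dynkin's formula gives $u(x)-u(y)=\pi(x)E_y[\tau(x)]$, which is the identity. The contributions from $\{T\le t\}$ cancel, which gives the inequalities. □

### 4.1 Independent components: an explicit formula

We begin with the case in which the answer can be written down.

**Theorem 3** *If $\Delta=0$, then*
$$E_\emptyset[\tau(x)]=\frac1{p(x)}\int_0^\infty\Big[\prod_jh_j(t)-\prod_j\big(h_j(t)-e^{-w_jr_jt}\big)\Big]dt,$$
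*where*
$$h_j(t)=p_j(x_j)+p_j(x_j)\sum_{k<x_j}\frac{p_j(k)e^{-w_jr_j(k)t}}{\beta_j(k)\beta_j(k+1)}+\Big(1-\frac{p_j(x_j)}{\beta_j(x_j)}\Big)e^{-w_jr_jt}.$$
*The bounds (2) hold.*

[Proof] The components evolve independently. Averaging Theorem 2 over a Poisson number of steps shows that $h_j(t)$ is the probability that component $j$, started at $x_j$, is at $x_j$ at time $t$.

Couple this component with a copy started empty. The first mark with $U\le\hat\alpha_j(x_j,b)$ arrives at rate $w_jr_j$. Every earlier proposal has $b>x_j$. So until that mark, the first copy is at $x_j$ and the second has a larger label. Both accept that mark, and they agree afterward. Hence the second copy is at $x_j$ with probability $h_j(t)-e_j$, where $e_j=e^{-w_jr_jt}$. Lemma 2 gives the formula.

The integrand is nondecreasing in each $h_j\in[e_j,1]$. It therefore lies between $\prod_je_j$ and $1-\prod_j(1-e_j)$. Integration gives (2). □

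### 4.2 Bounds for arbitrary interaction

With interaction, we replace each component by a pessimistic chain that ignores its neighbors. Fix $j$, drop the subscript, and put $i=x_j$.

The *floor chain* $B$ has states $1,\dots,N+1$ and one further state $*$. The *level* of state $k$ is $k$, and the level of $*$ is $i$. At level $k$, call a mark $(b,U)$ *forcing* if $U\le\theta\hat\alpha(k,b)$. The chain follows the first rule that applies.

1. If $b=i$ and the mark is forcing, go to $*$.
2. If $B=*$, and either $b=i$ or $U>\hat\alpha(i,b)/\theta$, stay at $*$.
3. If $b\le k$ or the mark is forcing, go to $b$.
4. Otherwise go to the unstarred state $k$.

In all cases, the new level is $b$ if $b\le k$ or the mark is forcing, and is $k$ otherwise.

Start $B$ at the initial label of component $j$. Then *the label of that component is always at least the level of $B$, and it equals $i$ whenever $B=*$.* Indeed, by Lemma 1(b), a component with label at least $k$ accepts every forcing mark, and a component at $i$ rejects a mark with $U>\hat\alpha(i,b)/\theta$. In the remaining cases the new label is at least $\min\{k,b\}$.

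The state $*$ is accessible from every state. We next show that it has enough stationary mass.

**Lemma 3** *The stationary law $\pi$ of $B$ satisfies $\pi(*)\ge p_j(x_j)^{1/\theta^2}$.*

[Proof] Write $p=p_j$, and divide all rates by $w_j$. The level is itself a Markov chain. It moves from $k$ to $b<k$ at rate $q(b)$, and to $b>k$ at rate $\theta\omega(k)p(b)$. Let $\nu$ be its stationary law, which is supported on $\{1,\dots,N\}$. Put
$$\Pi(k)=\sum_{l\ge k}\nu(l),\qquad F(k)=\theta\sum_{l<k}\nu(l)\omega(l).$$
Balancing the flows between $\{l<k\}$ and $\{l\ge k\}$ gives
$$\Pi(k)Q(k)=F(k)\beta(k).\tag{6}$$

For $k<i$, insert (6) into $F(k+1)-F(k)=\theta\omega(k)[\Pi(k)-\Pi(k+1)]$, and use $Q(k+1)=Q(k)+\omega(k)p(k)$. With $u=p(k)/\beta(k+1)$, so that $1+u=\beta(k)/\beta(k+1)$, we obtain
$$\frac{\Pi(k)}{\Pi(k+1)}=\frac{(1+u)\,Q(k)/\beta(k)+(\theta+u)\,\omega(k)}{Q(k)/\beta(k)+\theta\,\omega(k)}\le1+\frac u\theta\le(1+u)^{1/\theta}.$$
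The product over $k<i$ telescopes, and $\Pi(i)\ge\beta(i)^{1/\theta}$.

Now put $v=\beta(i+1)/p(i)$, so that $1+v=\beta(i)/p(i)$. By (6), the flow into $*$ from levels below $i$ is $F(i)p(i)=\Pi(i)Q(i)/(1+v)$. The flow from unstarred states of level at least $i$ is $\theta q(i)[\Pi(i)-\pi(*)]$. The exit rate from $*$ is at most $Q(i)+q(i)v/\theta$. Balance at $*$ therefore gives
$$\frac{\Pi(i)}{\pi(*)}\le\frac{Q(i)+(\theta+v/\theta)\,q(i)}{Q(i)/(1+v)+\theta\, q(i)}\le1+\frac v{\theta^2}\le(1+v)^{1/\theta^2}.$$
Hence $\pi(*)\ge\beta(i)^{1/\theta}\,[p(i)/\beta(i)]^{1/\theta^2}\ge p(i)^{1/\theta^2}$. □

**Theorem 4** *For every positive target and every $x$,*
$$\Lambda\le E_\emptyset[\tau(x)]\le\frac{e^\Delta\Lambda}{p(x)^{\,e^{3\Delta}}},\qquad E_q[\tau(x)]\le\frac{e^\Delta}{p(x)^{\,e^{3\Delta}}}\Big(\Lambda+\frac{e^\Delta}\rho\log\frac1{p(x)}\Big).$$

[Proof] From the blank start, each $x_j$ must be proposed at least once. The waiting times are independent exponentials with rates $w_jq_j(x_j)\le w_jr_j$. This proves the lower bound.

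For the upper bounds, $\tau(x)$ is at most the hitting-time of $(*,\dots,*)$ by the $M$ floor chains. These chains are independent. By Lemmas 3 and 1(c), the stationary mass of $(*,\dots,*)$ is at least $p(x)^{1/\theta^3}$. By Lemma 2, it remains to bound the expected coupling time.

Couple two copies of the $j$-th floor chain, started at $*$ and at $a$, and let $n=\min\{a,x_j\}$. Consider the first mark for which $b<n$ or $U\le\theta\hat\alpha_j(n,b)$. Until it arrives, both levels are at least $n$. If $b<n$, it sends both copies to $b$. Otherwise it is forcing for both, and it sends both to $*$ when $b=x_j$, and both to $b$ when $b\ne x_j$. Such marks arrive at rate at least $\theta w_jr_j(n)$.

For the blank start, $n=x_j$ in every component. The expected coupling time is thus at most $\Lambda/\theta$.

For the sampled start, the components with initial label at least $x_j$ contribute at most $\Lambda/\theta$ in the same way. We add the coupling times of the others, whose expected sum is at most
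$$\frac1\theta\sum_j\frac1{w_j}\sum_{a<x_j}\frac{q_j(a)}{r_j(a)}.$$
Since $r_j(a)\ge\omega_j(a)\beta_j(a)$,
$$\sum_{a<x_j}\frac{q_j(a)}{r_j(a)}\le\sum_{a<x_j}\frac{p_j(a)}{\beta_j(a)}\le\sum_{a<x_j}\log\frac{\beta_j(a)}{\beta_j(a+1)}\le\log\frac1{p_j(x_j)}.$$
Now use $w_j\ge\rho$ and Lemma 1(c). □

### 4.3 The exponent must grow with the interaction

One may hope that the exponent in Theorem 4 can always be replaced by one. The metastability of mean-field models, studied for Glauber dynamics in [11], rules this out.

**Proposition 1** *For every $\Delta\ge22$ and $M\ge2$, there is an example with interaction strength $\Delta$ in which, for both starts,*
$$\rho\ge\frac1{16M},\qquad\frac1{p(x)}\le\exp\big(Me^{-\Delta/4}\big),\qquad E[\tau(x)]\ge\tfrac12e^{M/128}-1.$$
*Hence a bound $E[\tau(x)]\le c\,(M/\rho)^{c}\,p(x)^{-\chi}$, with $c$ and $\chi$ depending only on $\Delta$, requires $\chi\ge e^{\Delta/4}/128$.*

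[Proof] In this proof we use the values $\Omega_j=\{0,1\}$ in place of labels. Take $x=(0,\dots,0)$, $w_j=1/M$, $q_j(0)=1/16$, and default values $1$. If $y$ has $n$ zeros, let
$$p(y)\propto\exp\Big\{\frac\Delta{M-1}\binom n2-\frac{\Delta n}4\Big\}.$$
Then $\Delta_{j\ell}=\Delta/(M-1)$ and $r_j\ge1/16$. Since $\binom M2-\binom{M-k}2\ge k(M-1)/2$, a state with $k$ ones has $p(y)/p(x)\le e^{-k\Delta/4}$. So $1/p(x)\le(1+e^{-\Delta/4})^M$, which gives the second claim.

If $y$ has at most $M/8$ zeros, a proposal to replace a $0$ by $1$ has acceptance ratio at least $e^{\Delta/8}/15\ge1$. Let $R_n$ be the set of components whose latest draw, after $n$ discrete steps, is $0$. Initial draws are included. As long as all these sets have size at most $M/8$, induction shows that the zeros of $X_n$ lie in $R_n$, and so $X_n\ne x$.

The size of $R_n$ is stochastically at most Binomial$(M,1/16)$. Hoeffding's inequality gives $P(|R_n|>M/8)\le1/L$, where $L=e^{M/128}$. Thus $P(\tau(x)>n)\ge1-(n+1)/L$. Summing the positive parts over $n\ge0$ gives $E[\tau(x)]\ge L/2-1$. The last claim follows on letting $M\to\infty$. □

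### 4.4 Weak interaction: the optimal upper bound

Assume from now on that $\Delta\le2/5$. Then
$$\theta>\tfrac23,\qquad\gamma:=\theta-\Delta/\theta>\tfrac1{14}.$$
Let $X$ start at $x$, and let $Y$ have either of our two starts. Let $D_t$ be the set of components in which they differ at time $t$, and let $T$ be the first time it is empty.

A disagreement at a neglected value lasts a long time, but it is also created slowly. We choose weights under which these two effects cancel. For $\kappa>0$, define
$$\psi_j(a)=\frac1{\kappa+w_jr_j(a)},\qquad\Phi(y,y')=\sum_{j:\,y_j\ne y_j'}\psi_j\big(\min\{y_j,y_j'\}\big).$$

**Lemma 4** *Let $\mathcal L$ be the generator of the coupled pair. If $y$ has no empty component and differs from $y'$ on the set $D$, then $\mathcal L\Phi\le\kappa\Phi-\gamma|D|$ at $(y,y')$.*

[Proof] A mark in component $j$ changes only the $j$-th term, so we drop the subscript. The function $\psi$ is nonincreasing. For $b<a\le N$, put $s=\omega(a)/\omega(b)\ge1$. Then $r(a)\le s\,r(b)$, and so $\psi(b)\le s\,\psi(a)$.

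*Case I: $j\in D$.* Let $a$ be the smaller of the two labels. By Lemma 1(b), both chains accept $b$ with probability at least $\min\{1,\theta\omega(a)/\omega(b)\}$, and the term then vanishes. Otherwise the new term is at most $\psi(\min\{a,b\})$.

For $b\ge a$, the expected change is therefore at most $-\theta\hat\alpha(a,b)\psi(a)$. For $b<a$, the expected new term is at most
$$(1-\theta s)_+\,s\,\psi(a)\le(1-\theta)\psi(a),$$
because $s(1-\theta s)$ decreases on $s\ge1$ when $\theta\ge1/2$. Here $\hat\alpha(a,b)=1$, so the same bound on the change holds. Summing with the rates $wq(b)$, the contribution of $j$ is at most
$$-\theta\,wr(a)\psi(a)\le-\theta+\kappa\psi(a).$$

*Case II: $j\notin D$.* Let $a$ be the common label. By Lemma 1(a), exactly one chain accepts $b$ with probability at most $\delta_j\max\{\alpha_j(y,b),\alpha_j(y',b)\}$.

For $b\ge a$, this probability is at most $\delta_j\hat\alpha(a,b)/\theta$, and the term created is at most $\psi(a)$. For $b<a$, both chains accept unless $s<1/\theta$. If $s<1/\theta$, the probability is at most $\delta_j$, and the term created is at most $\psi(a)/\theta$. In each case the expected increase is at most $\delta_j\hat\alpha(a,b)\psi(a)/\theta$. The contribution of $j$ is thus at most
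$$\delta_j\,wr(a)\psi(a)/\theta\le\delta_j/\theta.$$

Finally, $\sum_{j\notin D}\delta_j\le\Delta|D|$ by the symmetry of $\Delta_{j\ell}$. Adding the two cases proves the lemma. □

To obtain a factor $\log M$, we must also account for the neglected values that can be reached within a given time. Put $V(0)=0$ and
$$V(t)=\sum_j\sum_{a<x_j}\frac{w_jq_j(a)}{1/t+w_jr_j(a)}.$$
This function is continuous, nondecreasing and bounded. The next two lemmas show that a large $V$ lengthens the coupling only linearly, while it makes visits to $x$ exponentially rare.

**Lemma 5** *For $t>0$, $E[\min\{T,t\}]\le e\gamma^{-2}A\,(1+V(t))$.*

[Proof] Take $\kappa=1/t$, and write $\Phi_s=\Phi(X_s,Y_s)$. Let $W_s$ be the sum of $\psi_j(a)$ over all draws of a value $a<x_j$ for a component $j$ up to time $s$, including any initial draws. A term of $\Phi_s$ whose smaller label is at least $x_j$ is at most $1/\rho$. Every other term occurs in $W_s$. Hence
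$$\Phi_s\le|D_s|/\rho+W_s.\tag{7}$$
Put $s_0=(\log M)/(\gamma\rho)$ and $\bar W=E[W_{s_0}]$. Since $w_j\ge\rho$,
$$\bar W\le\sum_j(1+w_js_0)\sum_{a<x_j}q_j(a)\psi_j(a)\le(1/\rho+s_0)V(t)\le AV(t)/\gamma.$$

Let $f(s)=e^{-\kappa s}E[\Phi_s]$. Lemma 4 gives
$$f'(s)\le-\gamma e^{-\kappa s}E|D_s|.\tag{8}$$
By (7) and (8), $f'\le-\gamma\rho(f-\bar W)$ on $[0,s_0]$, and $f(0)\le M/\rho+\bar W$. Therefore $f(s_0)\le1/\rho+\bar W$.

Now integrate (8) over $[s_0,\infty)$, using $P(T>s)\le E|D_s|$. We get
$$e^{-1}E[\min\{T,t\}]\le\int_0^\infty e^{-\kappa s}P(T>s)\,ds\le s_0+\frac{f(s_0)}\gamma\le\frac A\gamma+\frac{AV(t)}{\gamma^2}.$$
The lemma follows since $\gamma\le1$. □

Let $m(t)$ be the largest probability of being at $x$ at time $t$, over all initial states, including those with empty components. By the Markov property, $m$ is nonincreasing.

**Lemma 6** $m(t)\le\exp\{-\theta^2V(t)\}$.

[Proof] Fix $j$ and drop the subscript. Define a *ceiling chain* $G$, started at $N+1$. A mark $(b,U)$ moves it from $k$ to $b$ if $b\le k$ and $U\le\theta$, or if $b>k$ and $U\le\hat\alpha(k,b)/\theta$. Otherwise it stays at $k$.

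The label of component $j$ never exceeds $G$. Indeed, by Lemma 1(b), a label that is at least $b$ accepts $b$ when $U\le\theta$. Also, a label that is at most $k$ rejects $b$ when $U>\hat\alpha(k,b)/\theta$.

The update of $G$ preserves the order of two copies $k\le k'$. If $b\le k$, both move or both stay. If $k<b\le k'$, they remain on their respective sides of $b$. If $b>k'$, the upper copy moves whenever the lower one does. Since $G$ starts at the top, $\Gamma_k(s)=P(G_s\ge k)$ is therefore nonincreasing in $s$.

Let $k\le N$, and count moves from $k$ to itself both as exits and as entries. Then
$$\frac d{ds}P(G_s=k)\ge\theta wq(k)\Gamma_k(s)-\frac{wr(k)}\theta P(G_s=k).$$
Using $\Gamma_k(s)\ge\Gamma_k(t)$ for $s\le t$, and $\int_0^te^{-cs}ds\ge1/(c+1/t)$, we find
$$\Gamma_k(t)-\Gamma_{k+1}(t)=P(G_t=k)\ge\Gamma_k(t)\,\frac{\theta^2wq(k)}{1/t+wr(k)}.$$
Iterating over $k<x_j$ gives
$$P(G_t\ge x_j)\le\exp\Big\{-\theta^2\sum_{k<x_j}\frac{wq(k)}{1/t+wr(k)}\Big\}.$$
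Being at $x$ requires $G_t\ge x_j$ in every component, and the ceiling chains are independent. □

**Lemma 7** *There is an absolute constant $C_0$ such that, for $Z=X$ or $Z=Y$ and every $t_0\ge0$,*
$$\int_{t_0}^\infty P(Z_t=x,\,T>t)\,dt\le C_0A\sqrt{m(t_0)}.$$

[Proof] For $k\ge1$, let $t_k=\inf\{t\ge t_0:V(t)\ge k\}$. This is infinite for large $k$. Consider a nonempty interval $[t_k,t_{k+1})$, where $k\ge0$. For $t$ in it, the Markov property at time $t-t_k$ gives
$$P(Z_t=x,\,T>t)\le m(t_k)\,P(T>t-t_k).$$
The integral over this interval is therefore at most $m(t_k)E[\min\{T,t_{k+1}\}]$.

On the interval we have $k\le V<k+1$. Lemma 6 and the monotonicity of $m$ give $m(t_k)\le\sqrt{m(t_0)}\,e^{-\theta^2k/2}$. Lemma 5 and monotone convergence give $E[\min\{T,t_{k+1}\}]\le e\gamma^{-2}A(k+2)$. Summing over $k$ proves the lemma, with $C_0=196e\sum_{k\ge0}(k+2)e^{-2k/9}$. □

**Theorem 5** *If $\Delta\le2/5$, then for either start and every $x$,*
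$$E[\tau(x)]\le\frac{C_0\log(eM)}{p(x)\,\min_jw_jr_j}.$$

[Proof] Apply Lemma 2, and then Lemma 7 with $Z=X$ and $t_0=0$. □

The order of this bound cannot be improved. If all the $w_jr_j$ are equal and $p(x)\ge1/2$, Theorem 4 gives $E_\emptyset[\tau(x)]\ge H_M/\rho\ge H_M/(2\rho\,p(x))$.

### 4.5 Weak interaction: an asymptotic formula

When many components can move away from $x$, the chain seldom returns soon after leaving. The hitting-time should then be the reciprocal of the stationary flow out of $x$. The last theorem makes this familiar heuristic precise. Put
$$\sigma=1-\mathbf K(x,x),\qquad\bar w=\max_jw_j,\qquad S=\sigma/\bar w.$$

**Theorem 6** *If $\Delta\le2/5$, then for either start, with an absolute constant $C$,*
$$\big|\,\sigma\,p(x)\,E[\tau(x)]-1\,\big|\le C\Big(\frac1S+\bar wA\,e^{-S/20}\Big).$$

For equal weights, $S=M\sigma$ and $\bar wA=\log(eM)/\min_jr_j$. Thus (5) follows.

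[Proof] Let $v_j=w_j(r_j-q_j(x_j))$ be the rate at which component $j$ moves when the chain is at $x$. Then $\sigma=\sum_jv_j$. Put $t_*=1/\bar w$.

For an initial state $y$ and a time $t\le t_*$, define events $\mathcal E_j$ as follows. If $y_j\ne x_j$, let $\mathcal E_j$ be the event that stream $j$ has no mark in $[0,t]$. If $y_j=x_j$, let it be the event that the stream has exactly one mark in $[0,t]$, and that this mark has $b\ne x_j$ and $U\le\theta\hat\alpha_j(x_j,b)$.

These events are independent, and each prevents the chain from being at $x$ at time $t$. Moreover, $P(\mathcal E_j)\ge\theta v_jt/e\ge v_jt/5$. Hence $m(t_*)\le e^{-S/5}$.

We split the integral in the identity of Lemma 2 into three parts.

*Times after $t_*$.* After the contributions from $\{T\le t\}$ cancel, Lemma 7 bounds this part in absolute value by $C_0Ae^{-S/10}$.

*The $Y$ term before $t_*$.* Component $j$ starts away from $x_j$ and receives no mark by time $t_*$ with probability at least $(1-q_j(x_j))/e\ge v_jt_*/5$. These events are independent, so
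$$\int_0^{t_*}P(Y_t=x)\,dt\le t_*e^{-S/5}.$$

*The $X$ term before $t_*$.* The chain has not left $x$ by time $t$ with probability $e^{-\sigma t}$. The integral of this over $[0,t_*]$ is $(1-e^{-S})/\sigma$.

Suppose instead that it has left and is back at $x$ at time $t$, and that its first move was in component $j$. Then stream $j$ contains a mark with $b\ne x_j$ and $U\le\hat\alpha_j(x_j,b)$, followed by a mark with $b=x_j$. This has probability at most $v_j\bar wt^2/2$. In addition, none of the events $\mathcal E_\ell$ with $\ell\ne j$ occurs. That event is independent of stream $j$, and has probability at most $e^{-(\sigma-v_j)t/5}\le e^{1/5}e^{-\sigma t/5}$. Summing over $j$, the returns contribute at most
$$\int_0^\infty\tfrac12e^{1/5}\sigma\bar w\,t^2e^{-\sigma t/5}\,dt\le\frac{153}{\sigma S}.$$

Multiplying the three estimates by $\sigma$, we obtain
$$\big|\sigma p(x)E[\tau(x)]-1\big|\le e^{-S}+\frac{153}S+Se^{-S/5}+C_0\,\bar wA\,Se^{-S/10}.$$
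This implies the stated bound. □

## 5 Future work

Our exact formula requires independent components, and our constants have not been optimized. Three questions remain.

1. The exponent of $1/p(x)$ is one for $\Delta\le2/5$ and must exceed one for $\Delta\ge22$. We do not know where the change occurs. For large $\Delta$ the best exponent lies between $e^{\Delta/4}/128$ and $e^{3\Delta}$, and its exact growth rate is open.
2. We assumed a positive target, a fixed number of components, and proposals that do not depend on the current state. Hard constraints, jumps between dimensions, and composite moves such as Swendsen–Wang cuts are not covered.
3. The coarse-to-fine problem of [13] remains open. The blank start may help, since a newly refined variable can enter the search as an empty component.
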